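# Nearly optimal evaluation bounds for a stochastic filter method in generally constrained global optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** The stochastic filter template of Price, Reale and Robertson converges almost surely, but comes with no rate. We give a method within that template with a finite time bound for measurable problems in $n$ variables. Let $R\ge2$ bound the volume of the convex hull of each near optimal set, relative to the volume of the set with half the tolerance. Up to a factor of order $(\log R)^3\log\log(1/\epsilon)$ for fixed $n$, accuracy $\epsilon$ is reached with high probability in $R^n\log^2(1/\epsilon)$ evaluations. No continuity, constraint qualification or knowledge of $R$ is needed. For $n\ge2$, large $R$ and small $\epsilon$, every method needs order $R^n\log^2(1/\epsilon)$ evaluations on some such problem. If $R$ stays bounded and an exact penalty function exists, the same method converges nearly linearly. The rate is linear if, in addition, the near optimal sets contain convex sets of comparable volume.

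**Keywords** Filter · Random search · Essential global solution · Evaluation complexity · Linear convergence

## 1 Introduction

We consider the problem
$$\min_{x\in\Omega} f(x)\quad\text{subject to}\quad g(x)\le0, \tag{1}$$
where $\Omega\subset\mathbb R^n$ is a closed finite box with non-empty interior. The functions $f:\Omega\to\mathbb R$ and $g:\Omega\to\mathbb R^q$ are available only through their values, and may be discontinuous. An equality constraint is written as two inequalities.

Price, Reale and Robertson [16] approach (1) by passing random sample points through a filter [5]. Their main result [16, Theorem 8] assumes lower semi-continuity. It gives a sequence of filter points whose cluster points are almost surely essential global solutions. It does not say how quickly this sequence converges, or which filter points belong to it. Later work on stochastic filter methods, such as [10], is also concerned with convergence rather than its speed.

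Rates are better understood without general constraints. Pure adaptive search converges linearly [17], but must be able to sample sublevel sets exactly. Markov searches have polylogarithmic bounds when sublevel sets fill a fixed share of a ball [14], and a linear rate is known for functions lying between two paraboloids [3]. Partitioning and Lipschitz methods [2,11,13] have exponential type rates when near optimal sets are covered by boundedly many cells of the appropriate size. Active constraints typically defeat these conditions by making the near optimal sets long and thin. Thin sets are allowed in [8], for star-convex functions, and in [7], for sublevel sets from a known class of low complexity.

Here we ask only how much of its convex hull a near optimal set fills. This does not depend on its orientation or elongation. Our method applies the filter idea to simplices of sample points, and samples in enlarged copies of the simplices it retains. The unknown optimal value is never estimated. The method instead guesses the *volume* of a near optimal set, which need only be right to within a factor of two.

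Several ingredients are borrowed. The retention property of filters is from [16]. Sampling an enlarged region fitted to good points is used in nested sampling [12]. Lemma 4 is the determinant argument behind barycentric spanners [1], and Lemma 5(a) uses sample compression [6]. Sharing time between parameter values follows Levin [9], and lower bounds by hiding a small region are classical [15]. To our knowledge the selection of simplices by volume, and the resulting upper and lower bounds, are new.

Section 2 defines the regularity constant $R$. Section 3 states the method and proves the main result, Theorem 7. Lower bounds follow in Sect. 4, and problems with bounded $R$ in Sect. 5. Section 6 concludes.

## 2 Theoretical development

As in [16], the constraint violation is $\theta(x)=G(\|[g(x)]_+\|)$, with $G$ continuous, strictly increasing, and zero at zero. Let $m$ be Lebesgue measure, and let $\gamma(\eta)$ be the essential infimum of $f$ over $\Phi(\eta)=\{x\in\Omega:\theta(x)\le\eta\}$. The essential global solution value is
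$$f^*=\sup_{\eta>0}\gamma(\eta).$$
The following holds throughout.

**Assumption 1** The functions $f$ and $\theta$ are Lebesgue measurable, $f$ is bounded below, and $m(\Phi(\eta))>0$ for all $\eta>0$.

The error of a point is
$$e(x)=\max\{\theta(x),\,f(x)-f^*\},$$
read as $\theta(x)$ if $f^*=\infty$. The set of essential global solutions is $S^*=\{e=0\}$. Since $\gamma(\epsilon)\le f^*$, the set $\{e\le\epsilon\}$ has positive measure for every $\epsilon>0$.

Let $B_1=\Omega,B_2,B_3,\dots$ list the non-degenerate closed sub-boxes of $\Omega$ whose corners are rational when $\Omega$ is scaled to the unit cube. For a listed box $B$ put
$$T_0=B,\qquad T_j=\{x\in B:e(x)\le2^{-j}\}\quad(j\ge1).$$

**Definition 2** (*Regularity*) Let $R\ge2$. The problem is *$R$-regular in $B$ to depth $J$* if there are measurable sets $A_j\subseteq T_j$ with
$$m(\operatorname{conv}T_{j-1})\le R\,m(A_j),\qquad j=1,\dots,J. \tag{2}$$
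It is *solidly* $R$-regular if the $A_j$ can be chosen convex.

Taking $A_j=T_j$ shows that every problem is $R$-regular in $\Omega$ to any given depth, for some finite $R$. Smaller boxes serve to separate one solution from the others.

**Definition 3** (*Calmness*) Let $\kappa\ge0$. The problem is *$\kappa$-calm in $B$* if $f+\kappa\theta\ge f^*$ on $B$.

This is the usual condition for an exact penalty function [4].

*Example 1* Let $f=x_2$ and $\theta=|x_2-x_1^2|$ on $[-1,1]^2$. Then $f^*=0$, the problem is $1$-calm, and $e\le|x_2|+x_1^2\le3e$. The set $\{e\le\epsilon\}$ has length of order $\sqrt\epsilon$ and width of order $\epsilon$. Uniform sampling needs order $\epsilon^{-3/2}$ points to hit it, and covering it takes order $\epsilon^{-1/2}$ balls of radius $\epsilon$. Nevertheless one value of $R$ serves at every depth, by Theorem 10 below.

## 3 Filters and convergence

We use the filter of [16] with infeasibility limit $\Theta=1$ and pruning marks $\{0\}\cup\{2^{-j}:j\ge0\}$. Let $F_k$ be the filter after $k$ evaluations, and let $b_k(\mu)$ minimize $f$ over $F_k\cap\Phi(\mu)$.

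Only one property of the filter is needed. A point with $\theta\le1$ can be dominated only by a point which is no worse in both $f$ and $\theta$, and pruning keeps a minimizer of $f$ for each mark. So if $\tau_J$ is the index of the first sample point with $e\le2^{-J}$, then
$$e\big(b_k(2^{-J})\big)\le2^{-J}\qquad\text{for all }k\ge\tau_J. \tag{3}$$
The point in (3) is read off the filter without knowing $f^*$. Our task is therefore to bound $\tau_J$.

A simplex is an ordered list $\Delta=(v_0,\dots,v_n)$ of points. Its *size* is $|\Delta|=|\det(v_1-v_0,\dots,v_n-v_0)|$, which is $n!$ times its volume. For $\lambda>0$ define the parallelotope
$$P(\Delta,\lambda)=\Big\{v_0+\sum_{i=1}^n t_i(v_i-v_0):|t_i|\le\lambda\Big\}.$$
Its measure is $(2\lambda)^n|\Delta|$.

Sample points are generated in *passes*. A pass has a box $B$, an integer $\ell\ge1$, a length $I\in\{2,4,8,\dots\}$, a rule (wide or narrow), and a design (random or grid). Within a pass, $B$ is scaled to the unit cube.

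**Algorithm 1** *One pass.*

1. Set $\Lambda=2^\ell$. Set $\Gamma=\Lambda^n$ for the wide rule and $\Gamma=\Lambda^{n+1}$ for the narrow rule. Set $\mathcal P_1=\{B\}$ and $j=1$.
2. Request evaluations at the following points of each $P\in\mathcal P_j$.
   - *Random design:* $32(n+1)^2\Gamma\log_2I$ independent uniform points.
   - *Grid design:* the centres of the $(4n\Gamma)^n$ cells formed by cutting each edge into $4n\Gamma$ equal parts.

   Any point outside $B$ is first replaced by the centre of $B$. Let $X_j$ consist of the resulting points with $\theta\le2^{-j}$.
3. Form $\mathcal P_{j+1}$ as follows, omitting any choice for which no simplex of positive size is available.
   - *Wide rule:* for each $i=1,\dots,(j+1)\ell$, consider the simplices with vertices in $X_j$ and size at least $2^{-i}$. Choose one, $\Delta$, whose largest vertex value of $f$ is least. Include $P(\Delta,\Lambda2^{-i}/|\Delta|)$.
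   - *Narrow rule:* choose a largest simplex $\Delta$ with vertices in $Y_j=\{x\in X_j:f(x)\le\min_{X_j}f+\ell2^{-j}\}$. Include $P(\Delta,\Lambda)$.
4. If $j<I$, increment $j$ and go to step 2.

A *strategy* consists of a box $B_\nu$, an integer $\ell$, a rule and a design. It performs passes of lengths $2,4,8,\dots$ in turn. The method interleaves all strategies, and so has no parameter depending on the problem.

**Algorithm 2** *The simplex filter method.* In round $r=1,2,\dots$ do the following, passing every evaluated point to the filter.

1. Evaluate one uniform random point of $\Omega$.
2. Serve the next request of every strategy for which $\nu^2\ell^2$ divides $r$.
3. If desired, evaluate one further point chosen in any way.

Step 1 supplies the global sampling required by the template. Step 3 lets another method, such as F-OSCARS [16], run alongside. The first $r$ rounds use at most $(2+4(\pi^2/6)^2)r<13r$ evaluations. Hence
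$$\text{a strategy's first } t \text{ requests are served within } 13\nu^2\ell^2t \text{ evaluations.} \tag{4}$$

### 3.1 Convergence of a pass

The first lemma shows that a large simplex in a set locates the whole set. The second shows that sampling finds such a simplex.

**Lemma 4** *Let $\Delta$ have positive size and vertices in a bounded set $T$. Then $T\subseteq P(\Delta,\lambda)$ whenever $\lambda\ge n!\,m(\operatorname{conv}T)/|\Delta|$. If $\Delta$ is a largest simplex with vertices in $T$, then $T\subseteq P(\Delta,1)$.*

*Proof* Write $x\in T$ as $v_0+\sum t_i(v_i-v_0)$. Replacing $v_i$ by $x$ gives a simplex of size $|t_i||\Delta|$ with vertices in $T$. This size is at most $n!\,m(\operatorname{conv}T)$, and is at most $|\Delta|$ when $\Delta$ is largest. □

**Lemma 5** *Let $A$ be a measurable subset of a parallelotope $P$, with $0<m(P)\le\Gamma m(A)$. The points which step 2 of Algorithm 1 places in $A$ span a simplex of size at least $2^{-n-1}m(A)$*

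*(a) with probability at least $1-I^{-2}$, for the random design;*

*(b) always, for the grid design, if $A$ is convex.*

*Proof* (a) Take $s=4(n+1)^2$ independent uniform points of $A$, and let $\Delta$ be a largest simplex among them. Almost surely $|\Delta|>0$, and then all $s$ points lie in $P(\Delta,1)$ by Lemma 4. If $|\Delta|<2^{-n-1}m(A)$, this parallelotope has measure below $m(A)/2$.

There are at most $s^{n+1}$ ordered choices of vertices. Conditional on the vertices of a fixed choice, the other points are independent and uniform on $A$. Hence
$$\mathbb P\big(|\Delta|<2^{-n-1}m(A)\big)\le s^{n+1}2^{-(s-n-1)}\le\tfrac14,$$
where the last step uses $\log_2s\le2n+2$.

When sampling uniformly from $P$, the mean wait for $s$ points of $A$ is at most $s\Gamma$. By Markov's inequality it exceeds $4s\Gamma$ with probability at most $1/4$. So a block of $4s\Gamma$ samples fails to supply the simplex with probability at most $1/2$. The design has $2\log_2I$ independent blocks.

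(b) Map $P$ to the unit cube and put $M=4n\Gamma$. For any subinterval of $[0,1]$, its length and its share of the $M$ cell centres differ by at most $1/M$. Lines meet convex sets in intervals. Replacing Lebesgue measure by the grid one coordinate at a time therefore shows that, for any convex subset of $P$, its volume and its share of the grid differ by at most $n/M\le m(A)/4$.

Let $Q$ be the convex hull of the grid points in $A$. The sets $A$ and $Q$ contain the same grid points, so $m(Q)\ge m(A)/2$. A largest simplex $\Delta$ on these points satisfies $Q\subseteq P(\Delta,1)$. Thus $2^n|\Delta|\ge m(A)/2$. □

**Theorem 6** *Let the problem be $R$-regular in $B$ to depth $J\le I$. Suppose that either*

*(i) the rule is wide and $2^\ell\ge2^{n+2}n!\,R$; or*

*(ii) the rule is narrow, the problem is $\kappa$-calm in $B$, $\ell\ge\kappa+1$, and $2^\ell\ge2^{n+2}n!\,R^{u+1}$, where $u=\lceil\log_2(\ell+1)\rceil$.*

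*With the random design, the pass samples $T_J$ with probability at least $1-1/I$. With the grid design it always does so, provided the problem is solidly $R$-regular in $B$ to depth $J$.*

*Proof* Put $a_j=m(\operatorname{conv}T_{j-1})/R$, and recall that $m(B)=1$. By (2), for $j\le J$,
$$m(A_j)\ge a_j\ge a_{j+1}\ge a_j/R\ge R^{-j-1}. \tag{5}$$
We propagate the statement
$$\text{some }P\in\mathcal P_j\text{ contains }T_{j-1}\text{ and has }m(P)\le\Gamma a_j. \tag{6}$$
It holds for $j=1$ because $\Gamma\ge R$.

Suppose (6) holds for some $j\le J$. Apply Lemma 5 to $A_j\subseteq P$. Except with conditional probability $I^{-2}$, or without exception in the grid case, there is a simplex $\Delta'$ with vertices in $X_j\cap T_j$ and
$$|\Delta'|\ge2^{-n-1}a_{j+1}. \tag{7}$$
We show that this implies (6) for $j+1$.

In case (i), let $i$ be the integer with
$$2^{-n-2}a_{j+1}<2^{-i}\le2^{-n-1}a_{j+1}.$$
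By (5), $1\le i<n+2+(j+1)\log_2R\le(j+1)\ell$. So the wide rule considers this $i$, and $\Delta'$ is a candidate. Every vertex of the chosen simplex $\Delta$ then has $f\le f^*+2^{-j}$ and lies in $X_j$. Hence it lies in $T_j$. Since
$$\Lambda2^{-i}\ge n!\,Ra_{j+1}=n!\,m(\operatorname{conv}T_j),$$
Lemma 4 shows that the included parallelotope contains $T_j$. As $|\Delta|\ge2^{-i}$, its measure is
$$\big(2\Lambda2^{-i}/|\Delta|\big)^n|\Delta|\le(2\Lambda)^n2^{-i}\le\Lambda^na_{j+1}.$$

In case (ii), calmness and the existence of $\Delta'$ give
$$f^*-\kappa2^{-j}\le\min_{X_j}f\le f^*+2^{-j}.$$
Consequently $X_j\cap T_j\subseteq Y_j\subseteq T_{j'}$, where $j'=\max\{j-u,0\}$. Repeated use of (2) gives $m(\operatorname{conv}T_{j'})\le R^{u+1}a_{j+1}$. With (7), the chosen simplex therefore satisfies
$$2^{-n-1}a_{j+1}\le|\Delta|\le n!\,R^{u+1}a_{j+1}.$$
Lemma 4 yields $T_j\subseteq T_{j'}\subseteq P(\Delta,\Lambda)$. This parallelotope has measure $(2\Lambda)^n|\Delta|\le\Lambda^{n+1}a_{j+1}$.

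Thus (6) propagates in both cases. At $j=J$ the vertices of $\Delta'$ lie in $T_J$. The total probability of failure is at most $J/I^2\le1/I$. □

The wide rule cannot tell which of its simplices is the useful one. It is enough that a useful simplex can only be displaced by another useful one.

### 3.2 Convergence to an essential global solution

We now prove the main result. Part (a) recovers the conclusion of [16, Theorem 8]. Part (b), with $\nu=1$, quantifies it for every problem satisfying Assumption 1. Each constant $C$ depends only on its subscripts.

**Theorem 7** *Let Assumption 1 hold, and let Algorithm 2 run forever.*

*(a) For every $J\ge1$, $\mathbb E\tau_J\le13\,m(\Omega)/m\{e\le2^{-J}\}$. Almost surely there are $z_k\in F_k$ with $e(z_k)\to0$. If $\theta$ is lower semi-continuous, and $f$ is lower semi-continuous on $\Phi(\eta)$ for some $\eta>0$, then all cluster points of $\{z_k\}$ lie in $S^*$.*

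*Now let the problem be $R$-regular in $B_\nu$ to depth $J\ge2$.*

*(b) With probability at least $1-1/J$,*
$$\tau_J\le C_n\,\nu^2R^n(\log R)^3J^2\log J.$$

*(c) If the problem is also $\kappa$-calm in $B_\nu$, then with probability at least $1-1/J$,*
$$\tau_J\le C_{n,R,\kappa}\,\nu^2J\log J.$$

*(d) If the regularity is solid, then $\tau_J\le C_{n,R}\,\nu^2J^2$ on every run. If the problem is also $\kappa$-calm in $B_\nu$, then $\tau_J\le C_{n,R,\kappa}\,\nu^2J$ on every run.*

*Proof* The bound in (a) follows from step 1 of Algorithm 2 and the count preceding (4). So all $\tau_J$ are almost surely finite. For large $k$ let $J_k=\max\{J\le k:\tau_J\le k\}$ and $z_k=b_k(2^{-J_k})$. Then $J_k\to\infty$, and $e(z_k)\to0$ by (3). Under the semi-continuity conditions, $\{e\le\epsilon\}$ is closed for all small $\epsilon$. Every cluster point therefore has $e=0$.

For the other parts, let $I$ be the power of two with $J\le I<2J$. Let $N$ be the number of points per parallelotope in a pass of length $I$. The wide rule has $|\mathcal P_j|\le j\ell$, so a wide strategy completes this pass and all earlier ones within $2\ell I^2N$ requests. A narrow strategy needs at most $2IN$ requests.

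For (b), use the wide random strategy in $B_\nu$ with $\ell=\lceil\log_2(2^{n+2}n!\,R)\rceil$. Then $\ell\le C_n\log R$ and $N\le C_nR^n\log J$. Theorem 6 and (4) give the bound.

For (c), note that $R^{u+1}$ grows only polynomially in $\ell$. So condition (ii) of Theorem 6 holds for some $\ell$ depending only on $n$, $R$ and $\kappa$. Use the narrow random strategy with this $\ell$.

For (d), use the corresponding grid strategies, for which $N$ does not depend on $I$. □

When one value of $R$ serves at every depth, these bounds give almost sure rates.

**Corollary 8** *Let the problem be $R$-regular in a listed box $B$ to every depth. Define $r(k)$ by the applicable entry below.*

| | calmness not assumed | calm in $B$ |
|---|---|---|
| regular | $\sqrt{k/\log k}$ | $k/\log k$ |
| solidly regular | $\sqrt k$ | $k$ |

*There is $c>0$ such that almost surely, for all large $k$,*
$$e\big(b_k(2^{-J})\big)\le2^{-J}\qquad\text{for every integer }1\le J\le c\,r(k).$$

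*Proof* Apply Theorem 7 with $J=2,4,8,\dots$. The failure probabilities are summable, so almost surely only finitely many of the bounds fail. Since $\tau_J$ is non-decreasing in $J$, the bounds hold for all large $J$ with a larger constant. For small $c$ they give $\tau_{\lfloor c\,r(k)\rfloor}\le k$ for all large $k$. Now use (3). □

For these problems the convergent sequence can be named in advance. One may take $z_k=b_k(2^{-J_k})$ for any integers $J_k\to\infty$ with $J_k=o(r(k))$.

## 4 Lower bounds

In this section a method is any rule, possibly randomized, for choosing each sample point from the earlier points and their function values. It need not use a filter, and it may know $R$. We take $\Omega=[0,1]^n$ and a single constraint with $g=\theta$.

**Theorem 9** *There is $c_n>0$ with the following property. For every method and every $R\ge6n16^n$, there are problems as in (a) and (b). Each has lower semi-continuous $f$ and $\theta$, satisfies Assumption 1, and is solidly $R$-regular in $\Omega$ to every depth.*

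*(a) If $n\ge2$, there is a problem with $\mathbb P(\tau_J>c_nR^nJ^2)\ge\frac12$ for all $J\ge2\log_2R$.*

*(b) There is a $0$-calm problem with $\mathbb P(\tau_J>c_nR^nJ)\ge\frac12$ for all $J\ge2\log_2R$.*

*Proof* We prove (a), and then give the changes for (b). Let $L=2^h\ge2$ be the largest power of two with $3n16^nL\le R$.

*Pockets.* Given $H\ge2h+2$, call the box
$$2^{-j}[u_1,u_1+\tfrac12]\times\prod_{r=2}^n2^{-a}[u_r,u_r+\tfrac12]$$
a pocket, where $h<a\le j<H$ are integers and $u\in\{L,\dots,2L-1\}^n$. The pockets lie in the unit cube. They are disjoint, because a point's first coordinate determines $j$, its second determines $a$, and then $u$ is determined. There are at least $L^nH^2/8$ of them.

*Construction.* Put $D_1=0$ and $H_1=2h+2$. Let $D_{s+1}=D_s+H_s$, with $H_s=D_s$ for $s\ge2$. Start from $\Omega_1=\Omega$ and $y_1=0$. Given a box $\Omega_s$, let $\xi$ be the coordinates scaling it to the unit cube. On $\Omega_s$, redefine the data to be
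$$\theta=2^{-D_s}\max\{\xi_1,2^{1-H_s}\},\qquad f=y_s+2^{-D_s}\max\{\xi_2,\dots,\xi_n\}. \tag{8}$$

Let $N_s$ be the number of pockets of $\Omega_s$ for $H=H_s$. Run the method on the current data for $\lfloor N_s/2\rfloor$ evaluations. By disjointness, some pocket is sampled with probability at most $1/2$. Let $\Omega_{s+1}$ be this pocket, with indices $a$ and $j$, and put $y_{s+1}=y_s+2^{-D_s-a}$.

The boxes shrink to a point, at which we set $\theta=0$ and $f=\lim y_s$. Each redefinition lowers both functions on a closed box and is continuous there. For $f$, this uses $2^{-a}+2^{-H_s}\le L2^{-a}$. Lower semi-continuity is therefore preserved at each stage, and passes to the uniform limit.

The intervals $[y_s,y_s+2^{-D_s}]$ are nested, and the $s$th contains all values of the final $f$ on $\Omega_s$. Also $\Phi(2^{-D_s})=\Omega_s$. Hence Assumption 1 holds, $f^*=\lim y_s$, and $T_{D_s}=\Omega_s$.

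*Regularity.* Fix $s$, use the coordinates $\xi$, and write $Z=\Omega_{s+1}$. The number $\phi=2^{D_s}(f^*-y_s)$ lies in $[2^{-a},2^{1-a}]$. For $0\le i\le H_s$ we have $T_{D_s+i}=Z\cup E_i$, where $E_{H_s}$ is empty and otherwise
$$E_i=[0,2^{-i}]\times[0,\min\{1,\phi+2^{-i}\}]^{n-1}.$$
Let $v$ be the lowest corner of $Z$, and put
$$W_i=[0,2^{-\min\{i,j\}}]\times[0,4\cdot2^{-\min\{i,a\}}]^{n-1}.$$
Then $E_i\subseteq W_i$ and $Z\subseteq v+W_i$. Each $v_r$ is at most $2L$ times the corresponding side $w_r$ of $W_i$. Sweeping $W_i$ along the segment from $0$ to $v$ gives
$$m(\operatorname{conv}T_{D_s+i})\le m(W_i)\Big(1+\sum_r v_r/w_r\Big)\le3nL\,m(W_i).$$

If $i\le j$ then $E_i\supseteq\frac14W_i$, and if $i>j$ then $Z\supseteq v+\frac18W_i$. So $T_{D_s+i}$ contains a box of measure at least $8^{-n}m(W_i)$. As $m(W_{i-1})\le2^nm(W_i)$, condition (2) holds with convex sets and constant $3n16^nL\le R$.

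*Cost.* The final data agree with the stage $s$ data outside $\Omega_{s+1}$. The two runs thus coincide until $\Omega_{s+1}=T_{D_{s+1}}$ is sampled, and so
$$\mathbb P(\tau_{D_{s+1}}>N_s/2)\ge\tfrac12 .$$
Given $J\ge2\log_2R\ge D_2$, choose $s$ with $D_{s+1}\le J<2D_{s+1}$. Then $H_s>J/4$ and $\tau_J\ge\tau_{D_{s+1}}$. Hence $\tau_J>L^nJ^2/256$ with probability at least $1/2$. Since $L>R/(6n16^n)$, part (a) follows.

For (b), replace (8) by $\theta=0$ and $f=2^{-D_s}\max\{\xi_1,\dots,\xi_n,2^{1-H_s}\}$, and put $f=0$ at the limit point. Use only the pockets with $a=j$, of which there are at least $L^nH_s/2$. Now $f^*=0$, the problem is $0$-calm, $T_{D_s}=\Omega_s$, and $E_i=[0,2^{-i}]^n$ for $i<H_s$. The inclusions involving $W_i$ still hold. The cost argument gives $\tau_J>L^nJ/16$ with probability at least $1/2$. □

So for $n\ge2$ and this range of $R$ and $J$, Theorem 7(b) with $\nu=1$ is optimal up to a factor $C_n(\log R)^3\log J$. Both bounds in Theorem 7(d) have the optimal order in $J$. A problem with $\theta=0$ and $f\ge f^*$ is calm, so the second power of $J$ reflects the general constraints.

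## 5 Problems with bounded regularity constant

The next result gives a simple test for the second row of Corollary 8.

**Theorem 10** *Let a listed box $B$ contain $x^*$, and let $\varphi:B\to[0,\infty)$ be convex with $\varphi(x^*)=0$. Suppose $\varphi^p\le e\le K\varphi^p$ on $B$, for some $p>0$ and $K\ge1$. Then, for some $R$, the problem is solidly $R$-regular in $B$ to every depth.*

*Proof* Let $Q(t)=\{x\in B:\varphi(x)\le t\}$ for $t>0$. For $\lambda\ge1$, convexity gives $Q(\lambda t)\subseteq x^*+\lambda(Q(t)-x^*)$, and so $m(Q(\lambda t))\le\lambda^nm(Q(t))$. The sets $Q(t)$ exhaust $B$, so each has positive measure.

Take $A_j=Q((2^{-j}/K)^{1/p})\subseteq T_j$. For $j\ge2$ we have $\operatorname{conv}T_{j-1}\subseteq Q(2^{(1-j)/p})$. Thus (2) holds with $R=\max\{2,(2K)^{n/p},m(B)/m(A_1)\}$. □

Suppose $f^*$ is finite and that, near some $x^*\in S^*$, $\theta$ is within constant factors of $\|[g]_+\|$. Then $e$ is within constant factors of
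$$\psi=\max\{f-f^*,g_1,\dots,g_q,0\}.$$
Theorem 10 applies on a small box if any of the following holds near $x^*$, with $c>0$.

1. The functions $f$ and $g_i$ are convex. Then $\psi$ is convex.
2. They are weakly convex, meaning convex after adding some $M\|x\|^2$ with $M\ge0$, and $\psi\ge c\|x-x^*\|^2$. Then $\psi+M\|x-x^*\|^2$ is convex, and lies between $\psi$ and $(1+M/c)\psi$.
3. They are Lipschitz and $\psi\ge c\|x-x^*\|$. Then $e$ is within constant factors of $\|x-x^*\|$.

Case 2 allows non-smooth inequalities together with nonlinear equalities having Lipschitz gradients. If $f+\kappa\theta\ge f^*+c\|x-x^*\|^2$ near $x^*$, then both calmness and the growth condition of case 2 hold. For weakly convex data the rate is then linear.

The hypothesis of Theorem 10 and calmness both survive multiplying $f-f^*$ and $\theta$ by measurable functions bounded between positive constants. The same rates therefore hold for discontinuous problems with infinitely many local minimizers.

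*Example 2* Example 1 of [16] has $f=x_1^2+(x_2-2)^2$ and $g=(x_1-x_2)^2\max(x_1,x_2)$, with $f^*=2$ attained at $(1,1)$. Take $\theta=[g]_+$. At $(1-t,1+t)$ with small $t>0$ we have $f-f^*=-4t+2t^2$ and $\theta=4t^2(1+t)$. So no function $f+\kappa\theta$ is exact. On $[\frac12,\frac32]^2$, however, $e$ is within constant factors of the convex function $\max\{f-2,(x_1-x_2)^2\}$. Algorithm 2 therefore reaches accuracy $\epsilon$ in $O(\log^2(1/\epsilon))$ evaluations.

## 6 Conclusion

For one method within the stochastic filter template, almost sure convergence has been strengthened to a finite time bound under Assumption 1 alone. For $n\ge2$, large $R$ and small tolerance $2^{-J}$, the bound is optimal up to a factor $C_n(\log R)^3\log J$. When $R$ stays bounded, the cost is polylogarithmic in the tolerance and an explicit sequence of filter points has error tending to zero.

These results count function evaluations only. Their constants grow rapidly with $n$, unlike those known for star-convex functions [8], and no numerical tests are reported. If $R$ grows quickly with the depth, Theorem 7(b) can be weaker than the uniform sampling bound in Theorem 7(a). We do not know whether the factor $\log J$ is necessary when the regularity is not solid.
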